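\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\pen}{\mathrm{pen}}

\title{Model selection for tree tensor networks:\\ the oracle inequality by dimension counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the oracle inequality of Michel and Nouy for penalized least squares with full or sparse tree tensor networks, in regression and in density estimation. The exponential of the empirical process is dominated by a positive polynomial in the parameters of the network. By Cramer's rule, taking the supremum of such a polynomial costs at most the dimension of the polynomial space, and Jensen's inequality concludes. The proof uses no metric entropy, Lipschitz estimate, symmetrization or chaining. It gives explicit constants, allows a smaller penalty, and needs no bound on the parameters. We also show that the truncated logarithm in the original penalty cannot be allowed to vanish.
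\end{abstract}

\section{Introduction}

In least-squares regression and density estimation, the target $f^\star$ minimizes a risk $\Rc(f)=\Ebb\,\gamma(f,Z)$, where $\gamma$ is a quadratic contrast. From independent copies $Z_1,\dots,Z_n$ of $Z$ one forms
$$
\widehat\Rc_n(f)=\frac1n\sum_{i=1}^n\gamma(f,Z_i).
$$
Given a countable collection of models $(M_m)_{m\in\Mc}$, penalized model selection \cite{BBM} returns $\hat f_{\hat m}$, where
\begin{equation}\label{eq:select}
\hat f_m\in\arg\min_{f\in M_m}\widehat\Rc_n(f),
\qquad
\hat m\in\arg\min_{m\in\Mc}\big\{\widehat\Rc_n(\hat f_m)+\pen(m)\big\}.
\end{equation}
An oracle inequality compares the excess risk $\Ec(\hat f_{\hat m})=\Rc(\hat f_{\hat m})-\Rc(f^\star)$ with the best sum of approximation error and penalty in the collection.

Here the models are tree tensor networks, for which we refer to \cite{Hackbusch}. The main theorem of Michel and Nouy \cite[Theorem 5.2]{MN} is an oracle inequality for these models with a penalty of order $C_m/n$, up to logarithms, where $C_m$ counts the parameters. Their minimax adaptivity results are deduced from it. Their proof normalizes the parameters, shows that the parametrization is Lipschitz, and bounds the metric entropy. It then uses symmetrization, contraction and chaining, and concludes with theorems of Koltchinskii \cite{Koltchinskii} that rest on Talagrand's inequality.

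We know of no later proof in print, but a shorter one can be assembled from classical tools, by applying Barron's bound for countable classes \cite{Barron} to a net of each model. This trades Talagrand's inequality and chaining for Bernstein's inequality. It still needs the parameter norms, Lipschitz estimates for the network and for the contrast, a volumetric covering bound, and a choice of mesh that balances the discretization error. Parameter norms can be avoided with pseudo-dimension bounds \cite{KR}, combined with \cite[Chapters 11 and 12]{GKKW}, or with covering bounds for polynomial images \cite{ZK}. These routes rely on the theorems of Warren or of Petrovskii--Oleinik--Milnor--Thom.

The contribution of this paper is a proof with no approximation of the model by a net. It uses only two properties of a model: its functions are bounded, and they are polynomials in the parameters. The inequality $e^u\le1+u+u^2$, for $|u|\le1$, is normally used to bound an expectation. We apply it before taking the supremum over the model. The result lies in a finite-dimensional space of functions of the parameters, where a supremum is bounded by a sum of values at fixed points. The entropy calculation is thereby replaced by a count of monomials.

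The ingredients are classical. Choosing points that maximize a determinant is the construction of Fekete points and Auerbach bases, known in learning theory as barycentric spanners \cite{AK}. On a finite probability space, Lemma~\ref{lem:dim} below amounts to saying that the column maxima of a stochastic matrix sum to at most its rank; see \cite{MK,Lavi} for bounds of this type. Barvinok \cite{Barvinok} uses the dimension of polynomial spaces in place of volumetric nets to approximate convex bodies, and Dartois and McKenna \cite{DM} bound injective norms of random tensors by a related moment method. Passing from an exponential moment to a risk bound is standard in complexity regularization \cite{Barron,Zhang}. We have not found these ideas combined to prove a least-squares oracle inequality.

Section~\ref{sec:networks} defines the models and Section~\ref{sec:dim} proves the dimension lemma. Section~\ref{sec:oracle} proves the oracle inequality and comments on its statement. Appendix~\ref{app} contains a lower bound that settles how the symbol $\log^+$ must be read in \cite{MN}; it plays no part in the proof.

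\section{Tree tensor networks}\label{sec:networks}

\subsection{Parametrization and complexity}

Let $\Xc=\Xc_1\times\dots\times\Xc_d$ carry a finite measure $\mu$, and let $\phi^\nu:\Xc_\nu\to\Rbb^{N_\nu}$ be feature maps whose products span a space $V\subset L^\infty_\mu(\Xc)$. Let $T$ be a dimension partition tree with leaves $1,\dots,d$, and let $r=(r_\alpha)_{\alpha\in T}$ be positive integers, equal to $1$ at the root.

A tensor network $v=(v^\alpha)_{\alpha\in T}$ has a linear map $v^\nu:\Rbb^{N_\nu}\to\Rbb^{r_\nu}$ at each leaf, and a multilinear map $v^\alpha:\prod_\beta\Rbb^{r_\beta}\to\Rbb^{r_\alpha}$ at each interior node, where $\beta$ ranges over the children of $\alpha$. It represents the function $f_v$ obtained at the root from the recursion
$$
g^\nu(x)=v^\nu(\phi^\nu(x_\nu)),\qquad g^\alpha(x)=v^\alpha\big((g^\beta(x))_\beta\big).
$$
In a full network all entries of the tensors are free. In a sparse network the entries outside a given pattern $\Lambda$ vanish. In both cases the \emph{complexity} $C\ge1$ is the number of free entries, and we view $v$ as a point of $\Rbb^C$. Since $f_v$ is linear in each $v^\alpha$,
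\begin{equation}\label{eq:poly}
v\mapsto f_v\ \text{ is a polynomial map from $\Rbb^C$ to $V$ of degree at most $|T|$.}
\end{equation}

\subsection{Bounded models}

\begin{definition}
An $R$-bounded model with tree $T$ and complexity $C$ is a set $M=\{f_v:v\in S\}$, where $S$ is any nonempty subset of $\Rbb^C$ on which $\|f_v\|_{\infty,\mu}\le R$.
\end{definition}

The models of \cite{MN} are of this kind. There the features are bounded by $1$, and $M^T_r(V)_R$ consists of the functions $af_v$ such that $|a|\le R$ and each $v^\alpha$ maps the product of the $\ell^\infty$ unit balls into the $\ell^\infty$ unit ball. Induction from the leaves gives $|f_v|\le1$ almost everywhere, and $a$ can be absorbed in the root tensor. The sparse model $M^T_{r,\Lambda}(V)_R$ consists of the elements of $M^T_r(V)_R$ that have a $\Lambda$-sparse representation, so it is $R$-bounded with the sparse complexity.

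\section{Suprema in finite-dimensional spaces}\label{sec:dim}

The following lemma takes the place of all entropy estimates.

\begin{lemma}\label{lem:dim}
Let $W$ be a vector space of continuous functions on a set $S\subset\Rbb^C$, with $\dim W\le D$. Let $Q$ be a random element of $W$ such that $Q\ge0$ and $\Ebb\,Q(v)\le1$ for all $v\in S$. Then
$$
\Ebb\sup_{v\in S}Q(v)\le D.
$$
\end{lemma}

\begin{proof}
The supremum can be taken over a countable dense subset, so by monotone convergence we may assume that $S$ is finite. Let $p_1,\dots,p_s$ be a basis of $W$, where $s\le D$ (the case $s=0$ is trivial). The vectors $p(v)=(p_1(v),\dots,p_s(v))$ span $\Rbb^s$. Choose $v_1,\dots,v_s\in S$ maximizing $|\det(p(v_1),\dots,p(v_s))|$. By Cramer's rule, $p(v)=\sum_jc_j(v)p(v_j)$ with $|c_j(v)|\le1$. Hence
$$
Q(v)=\sum_{j=1}^sc_j(v)Q(v_j)\le\sum_{j=1}^sQ(v_j)\qquad\text{for all }v\in S.
$$
The points $v_j$ are not random, so the last sum has expectation at most $D$.
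\end{proof}

\section{Oracle inequality for least squares}\label{sec:oracle}

\subsection{Least-squares contrasts}

Define the empirical excess risk and the centered loss by
$$
\widehat\Ec_n(f)=\widehat\Rc_n(f)-\widehat\Rc_n(f^\star),
\qquad
\xi_f(z)=\Ec(f)-\big(\gamma(f,z)-\gamma(f^\star,z)\big).
$$
In both settings of \cite{MN}, recalled below, $\Ec(f)=\|f-f^\star\|_{2,\mu}^2$. There is also a constant $\kappa$ such that, whenever $\|f\|_{\infty,\mu}\le R$,
\begin{equation}\label{eq:moments}
\Ebb\,\xi_f(Z)=0,\qquad|\xi_f(Z)|\le\kappa\ \text{ a.s.},\qquad\Ebb\,\xi_f(Z)^2\le\kappa\,\Ec(f).
\end{equation}
To check this, write $h=f-f^\star$. In both settings $|h|\le2R$.

\begin{example}[Bounded regression]
Here $Z=(X,Y)$, $X$ has law $\mu$, $|Y|\le R$, $f^\star(X)=\Ebb(Y|X)$ and $\gamma(f,Z)=(Y-f(X))^2$. Then
$$
|\gamma(f,Z)-\gamma(f^\star,Z)|=|h(X)|\,|f(X)+f^\star(X)-2Y|\le4R|h(X)|,
$$
so \eqref{eq:moments} holds with $\kappa=16R^2$.
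\end{example}

\begin{example}[Density estimation]
Here $Z=X$ has a density $f^\star\le R$ with respect to $\mu$, and $\gamma(f,X)=\|f\|_{2,\mu}^2-2f(X)$. Then $\xi_f(X)=2(h(X)-\Ebb\,h(X))$ and $\Ebb\,h(X)^2\le R\,\Ec(f)$, so \eqref{eq:moments} holds with $\kappa=16R$.
\end{example}

\subsection{An exponential bound for one model}

From now on, fix $\varepsilon\in(0,1)$ and let $\lambda=n\varepsilon/\kappa$.

\begin{proposition}\label{prop:exp}
For an $R$-bounded model $M$ with tree $T$ and complexity $C$,
$$
\Ebb\sup_{f\in M}\exp\Big(\lambda\big[(1-\varepsilon)\Ec(f)-\widehat\Ec_n(f)\big]\Big)\le D:=\binom{4n|T|+C}{C}.
$$
\end{proposition}

\begin{proof}
For $v\in S$, let $u_i(v)=\varepsilon\,\xi_{f_v}(Z_i)/\kappa$ and
$$
Q(v)=e^{-\lambda\varepsilon\Ec(f_v)}\prod_{i=1}^n\big(1+u_i(v)+u_i(v)^2\big)>0.
$$
Since $|u_i(v)|\le1$, the $i$-th factor is at least $e^{u_i(v)}$. As $\sum_iu_i(v)=\lambda[\Ec(f_v)-\widehat\Ec_n(f_v)]$, we get
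$$
Q(v)\ge\exp\Big(\lambda\big[(1-\varepsilon)\Ec(f_v)-\widehat\Ec_n(f_v)\big]\Big).
$$
This holds almost surely for each $v$, hence for all $v$ at once by continuity. By independence and \eqref{eq:moments},
$$
\Ebb\,Q(v)\le e^{-\lambda\varepsilon\Ec(f_v)}\big(1+\varepsilon^2\Ec(f_v)/\kappa\big)^n\le1.
$$
Finally, $\xi_f(z)$ has degree at most $2$ in $f$. By \eqref{eq:poly}, $Q$ is therefore the fixed function $e^{-\lambda\varepsilon\Ec(f_v)}$ times a polynomial of degree at most $4n|T|$ in $C$ variables. Such functions form a vector space of dimension at most $D$, and Lemma~\ref{lem:dim} applies.
\end{proof}

\subsection{Oracle inequality}

Let $(M_m)_{m\in\Mc}$ be a countable collection of $R$-bounded models, with trees $T_m$, complexities $C_m$, and numbers $D_m$ as in Proposition~\ref{prop:exp}. Features, ranks and sparsity patterns may all depend on $m$. As in \cite{MN}, the minimizers in \eqref{eq:select} are taken to exist and to be measurable. We write $\Ec(M_m)=\inf_{f\in M_m}\Ec(f)$.

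\begin{theorem}\label{th:general}
Let $(w_m)$ be weights with $\Sigma=\sum_me^{-w_m}<\infty$. If $\pen(m)\ge\frac{\kappa}{n\varepsilon}(\log D_m+w_m)$ for all $m$, then
$$
(1-\varepsilon)\,\Ebb\,\Ec(\hat f_{\hat m})\le\inf_{m\in\Mc}\big\{\Ec(M_m)+\pen(m)\big\}+\frac{\kappa\log\Sigma}{n\varepsilon}.
$$
\end{theorem}

\begin{proof}
Fix $m$ and $f\in M_m$. By \eqref{eq:select},
$$
U:=(1-\varepsilon)\Ec(\hat f_{\hat m})-\widehat\Ec_n(f)-\pen(m)
\le(1-\varepsilon)\Ec(\hat f_{\hat m})-\widehat\Ec_n(\hat f_{\hat m})-\pen(\hat m).
$$
Apply Jensen's inequality, then sum Proposition~\ref{prop:exp} over the possible values of $\hat m$:
$$
e^{\lambda\Ebb U}\le\Ebb\,e^{\lambda U}\le\sum_{m'\in\Mc}D_{m'}e^{-\lambda\pen(m')}\le\Sigma.
$$
Take logarithms, use $\Ebb\,\widehat\Ec_n(f)=\Ec(f)$, and minimize over $f$ and $m$.
\end{proof}

The theorem of Michel and Nouy is a special case. Let $\Nc_c$ be the number of models of complexity $c$, assumed finite, and set
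$$
b_m=1+\log^+\frac{3|T_m|}{4e}.
$$
The symbol $\log^+$ is not defined in \cite{MN}. In $b_m$ it may be read as $\max(0,\log)$ or as $\max(1,\log)$. In \eqref{eq:pen} below we read it as $\max(1,\log)$, because the other reading makes the statement false (Proposition~\ref{prop:lower}). The two readings of \eqref{eq:pen} agree when $b_mC_m\le n\varepsilon^2/e$.

\begin{theorem}[{\cite[Theorem 5.2]{MN}, with explicit constants}]\label{th:MN}
Consider bounded regression, or density estimation with $R\ge1$. Let $\bar w>0$, $K_1\ge80$ and
\begin{equation}\label{eq:pen}
\pen(m)=K_1R^2\left[\frac{b_mC_m}{n\varepsilon^2}\log^+\frac{n\varepsilon^2}{b_mC_m}+\frac{\bar wC_m+\log\Nc_{C_m}}{n\varepsilon}\right].
\end{equation}
Then, with $K_2=1$ and $K_3=16$,
\begin{equation}\label{eq:oracle}
\Ebb\,\Ec(\hat f_{\hat m})\le\frac{1+\varepsilon}{1-\varepsilon}\inf_{m\in\Mc}\big\{\Ec(M_m)+K_2\,\pen(m)\big\}
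+\frac{K_3R^2}{e^{\bar w}-1}\,\frac{1+\varepsilon}{\varepsilon(1-\varepsilon)}\,\frac1n.
\end{equation}
\end{theorem}

\begin{proof}
We have $\kappa\le16R^2$. The weights $w_m=\bar wC_m+\log\Nc_{C_m}$ satisfy
$\log\Sigma\le\Sigma\le\sum_{c\ge1}e^{-\bar wc}=1/(e^{\bar w}-1)$.
Drop the index $m$ and let $L=\log^+\frac{n\varepsilon^2}{bC}$. Then $n/C\le be^L/\varepsilon^2$ and $|T|\le\frac43e^b$. Since $b,L,1/\varepsilon\ge1$ and $1+\frac{16}3\le e^2$,
$$
\frac{\log D}{C}\le1+\log\Big(1+\frac{4n|T|}{C}\Big)
\le3+L+b+\log b+2\log\frac1\varepsilon
\le L+2b+\frac2\varepsilon\le\frac{5bL}{\varepsilon}.
$$
So \eqref{eq:pen} meets the condition of Theorem~\ref{th:general}, which gives \eqref{eq:oracle} even without the factors $1+\varepsilon$.
\end{proof}

\subsection{Comments on the statement}

\begin{remark}[Density estimation with $R<1$]
The proof in \cite{MN} also assumes $R\ge1$, which is automatic for densities when $\mu(\Xc)\le1$. For every $R>0$, the proof above gives the density result with $R$ in place of $R^2$. Since $1=\int f^\star d\mu\le R\mu(\Xc)$, it also gives \eqref{eq:oracle} for every $R>0$ with $K_1=80\mu(\Xc)$ and $K_3=16\mu(\Xc)$. This is the linear dependence on $\mu(\Xc)$ found in \cite[Proposition 5.1]{MN}.
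\end{remark}

\begin{remark}[Rates for approximation classes]
Suppose that $\log\Nc_c\lesssim c\log(ec)$, and that for all large $c$ some model satisfies $|T_m|\le C_m\le c$ and $\Ec(M_m)\lesssim c^{-2\alpha}$. Use the smallest penalty allowed by Theorem~\ref{th:general}, with $\varepsilon=1/2$ and $w_m=C_m+\log\Nc_{C_m}$. For $c\le n$, such a model has $\pen(m)\lesssim c\log(n)/n$. Taking $c=\lceil(n/\log n)^{1/(2\alpha+1)}\rceil$ gives, for large $n$,
$$
\Ebb\,\Ec(\hat f_{\hat m})\lesssim\big(\log(n)/n\big)^{2\alpha/(2\alpha+1)}.
$$
This is the rate behind the Besov adaptivity results of \cite[Section 6.3]{MN}, with half the exponent on the logarithm.
\end{remark}

It remains to justify our reading of $\log^+$. Suppose that it meant $\max(0,\log)$ in \eqref{eq:pen}, and take a collection with a single model $M\ni f^\star$ such that $n\le bC$. The first term of the penalty then vanishes. So \eqref{eq:oracle} would bound the expected excess risk by $KC/n$, with $K$ depending only on $\varepsilon,\bar w,K_1,K_2,K_3$. No estimator achieves this, whatever the values of these five numbers.

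\begin{proposition}\label{prop:lower}
For every $K>0$ there are a model $M=M^T_r(V)_1$ and a sample size $n\le bC$ with the following property. For every estimator $\hat f$, there is a regression problem with $|Y|\le1$ and $f^\star\in M$ in which $\Ebb\,\Ec(\hat f)>KC/n$.
\end{proposition}

\begin{proof}
The construction is in Appendix~\ref{app}.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app}

Rank-one tensors of order $k$ carry an entropy of order $\log k$ per parameter, a factor familiar from the spectral norm of random tensors \cite{TS}. We place many such tensors in one normalized network and apply the usual packing argument with Fano's inequality \cite{CT}. We use the latter in the following form. If $\theta$ is uniform on a finite set $\Theta$ and the data have law $P_\theta$, then for any probability measure $P_0$, every estimator of $\theta$ errs with probability at least
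$$
1-\frac{\max_\theta\mathrm{KL}(P_\theta\|P_0)+\log2}{\log|\Theta|}.
$$

\paragraph{The model.}
Fix an integer $q$ with $\ell:=\log(\sqrt q/2)>2^{15}K$. Let $k=q^2$ and $a=2^{-k}$, and let $N$ be a large power of $2$. The variables are independent uniform signs $s$, each with features $(1,s)$. They comprise $N$ blocks $(s_{j\nu})_{1\le\nu\le k}$ and $N-1$ selectors, one for each interior node of a complete binary decision tree with $N$ leaves. Following the selectors leads to a leaf $J$, which is uniform and independent of the blocks. Put $g_t(1)=\cos t$ and $g_t(-1)=\sin t$, and define
$$
F_\theta=\prod_{\nu=1}^kg_{\theta_{J\nu}}(s_{J\nu}),\qquad\theta\in\{1/q,2/q,\dots,1\}^{N\times k}.
$$

These functions lie in one model $M^T_r(V)_1$, in which every node outputs a pair $(1,g)$, except that the root keeps only $g$. Use the following maps.
\begin{itemize}
\item A leaf computing $g(s)=c_0+c_1s$ applies $z\mapsto(z_0,\,c_0z_0+c_1z_1)$. Here $|c_0|+|c_1|=\max|g|\le1$, and $g(s)=s$ for a selector.
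\item A product node applies $(x,y)\mapsto(x_0y_0,\,x_1y_1)$.
\item A decision node, whose third child is its selector, applies
$$
(x,y,z)\mapsto\Big(x_0y_0z_0,\ \frac{z_0+z_1}2\,x_1y_0+\frac{z_0-z_1}2\,x_0y_1\Big).
$$
\end{itemize}
All these maps respect the $\ell^\infty$ unit balls, the last because $|z_0+z_1|+|z_0-z_1|=2\|z\|_\infty$. There are at most $2Nk$ variables and each tensor has at most $16$ entries, so
$$
Nk\le|T|\le C\le64Nk.
$$

\paragraph{A separated family.}
We have $\Ebb\,g_t(s)g_{t'}(s)=\frac12\cos(t-t')$, so $\|F_\theta\|_{2,\mu}^2=a$. Let $h_j$ be the number of coordinates of block $j$ in which $\theta$ and $\theta'$ differ. Use $0\le\cos t\le e^{-t^2/4}$ for $|t|\le1$, and $1-e^{-y}\ge y/2$ for $0\le y\le1$. This gives
$$
\|F_\theta-F_{\theta'}\|_{2,\mu}^2
=\frac{2a}N\sum_{j=1}^N\Big(1-\prod_{\nu=1}^k\cos(\theta_{j\nu}-\theta'_{j\nu})\Big)
\ge\frac{2a}N\sum_{j=1}^N\big(1-e^{-h_j/(4k)}\big)
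\ge\frac a{4Nk}\sum_{j=1}^Nh_j.
$$
A Hamming ball of radius $Nk/2$ contains at most $2^{Nk}q^{Nk/2}$ points. A greedy choice therefore gives a set $\Theta$ with $\log|\Theta|\ge H:=Nk\ell$, such that $\|F_\theta-F_{\theta'}\|_{2,\mu}^2\ge a/8$ for distinct $\theta,\theta'\in\Theta$.

\paragraph{The lower bound.}
Under $P_\theta$, let $Y\in\{-1,1\}$ have conditional mean $F_\theta(X)$. Under $P_0$, let $Y$ be an independent uniform sign. The likelihood ratio of one observation is $1+YF_\theta(X)$, so $\log(1+y)\le y$ gives $\mathrm{KL}(P_\theta\|P_0)\le na$ for $n$ observations.

Take $n=\lfloor H/(4a)\rfloor$. For large $N$ we have $H\ge4\log2$ and $n\ge H/(8a)$, and Fano's inequality gives an error probability of at least $1/2$. Estimate $\theta$ by choosing the function $F_{\theta'}$, $\theta'\in\Theta$, closest to $\hat f$. An error forces $\|\hat f-F_\theta\|_{2,\mu}^2\ge a/32$. Hence, for some $\theta\in\Theta$,
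$$
\Ebb\,\Ec(\hat f)\ge\frac a{64}\ge\frac H{512\,n}\ge\frac{\ell\,C}{2^{15}\,n}>\frac{KC}n.
$$
Finally, $n/C\le\ell/(4a)$, a bound independent of $N$, while $b\to\infty$ as $N\to\infty$ because $|T|\ge Nk$. So $n\le bC$ for large $N$. \qed

\end{document}
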